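# INEXACT SIMPLIFIED NEWTON ITERATIONS ON NESTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact simplified Newton iterations when the exact iteration contracts with a factor $\nu<1$ in an inner product norm of the preconditioned residual. Each increment minimizes this residual over a subspace that is kept and enlarged during the iterations. We prove linear convergence for every constant forcing term $\eta<1$, with constants depending only on $\nu$ and $\eta$. No damping is used, and the decay of the increments, a hypothesis of Jay's convergence theorem, is not assumed. Suppose in addition that each inner solve reduces its own initial residual by the factor $\eta$, and that the nonlinearity is compact in the sense that certain Kolmogorov widths tend to zero. Then the convergence factor is at most $\max(\nu,\eta)$. This bound is sharp, and it fails without compactness. Under the same assumptions, any fixed forcing term can be met in all iterations with a total inner work asymptotically no larger than the worst-case work of one linear solve. We apply the results to Gauss and Radau methods for semilinear problems with a symmetric stiff part.

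**Key words.** contraction, forcing terms, implicit Runge–Kutta methods, inexact simplified Newton methods, Kolmogorov widths, preconditioning, subspace recycling, W-transformation

**AMS subject classifications.** 65F10, 65H10, 65J15, 65L06

## 1. Introduction.

The stage equations of implicit Runge–Kutta (IRK) methods are usually solved by Newton iterations with a frozen matrix. For large problems the linear systems are themselves solved iteratively, up to a relative residual called the forcing term. Jay [14, Theorem 4.4] bounded the distance between the resulting iterates and the exact simplified Newton iterates. His theorem assumes that the computed increments decay geometrically, so the convergence of the computed sequence and its rate are among the hypotheses. To stay close to the exact iteration he lets the forcing terms decrease geometrically, which makes successive linear solves more and more expensive.

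In this article we remove the hypothesis on the increments and keep the forcing term constant. The norm must come from an inner product, as it does for GMRES, and the increments must minimize the residual over nested subspaces. Because the matrix is frozen, this second requirement can be met with any inner solver by storing its results. Let $\nu<1$ be the contraction factor of the exact iteration. We prove three statements.

1. The iteration converges linearly for every forcing term $\eta<1$, with constants independent of the dimension (Theorem 4.1).
2. If each inner solve reduces its initial residual by the factor $\eta$, and if the widths (4.1) of the nonlinearity tend to zero, the convergence factor is at most $\max(\nu,\eta)$. The constants are explicit (Theorem 4.3, the main result). In particular, a constant $\eta\le\nu$ preserves the factor $\nu$.
3. Under the same assumptions, the leading term of the bound for the total inner work depends neither on $\nu$ nor on the constant forcing term imposed (Theorem 5.1).

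Section 2 gives the setting and the known estimates. The iteration is defined in section 3. Its convergence is analyzed in section 4 and its inner work in section 5. In section 6 we verify the assumptions for IRK methods applied to a class of reaction-diffusion problems, uniformly in the dimension and in the number of stages.

## 2. The inexact simplified Newton method.

### 2.1. Assumptions.

We consider an equation $G(x)=0$ in a real Hilbert space $\mathcal H$, for example $\mathbf R^n$. Let $K$ be $G'(x_0)$ or an approximation to it, and let $P$ be a preconditioner. Both are bounded and invertible. We set
$$\Phi(x):=x-K^{-1}G(x),\qquad u(x):=\Phi(x)-x,\qquad \|v\|:=\|P^{-1}Kv\|_{\mathcal H}.$$
This norm is denoted by $\|\cdot\|_*$ in [14]. In sections 2–5, distances and orthogonality refer to it unless stated otherwise. The preconditioned residual of an increment $v$ at the point $x$ has size
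$$\|P^{-1}(G(x)+Kv)\|_{\mathcal H}=\|v-u(x)\|.$$
The following assumptions are made throughout sections 2–5.

A1. There is a point $x^*$ with $G(x^*)=0$.

A2. For some $0\le\nu<1$, the map $\Phi$ has Lipschitz constant $\nu$ on the closed ball $\mathcal B$ with center $x^*$ and radius $\Gamma\|x_0-x^*\|$, where $\Gamma:=(1-\nu^2)^{-1/2}$.

They imply
$$(1-\nu)\|x-x^*\|\le\|u(x)\|\le(1+\nu)\|x-x^*\|\qquad\text{for } x\in\mathcal B. \tag{2.1}$$
The exact iterates are $x_{k+1}:=\Phi(x_k)$. An inexact sequence with forcing terms $\sigma_k<1$ is given by $\tilde x_0:=x_0$ and
$$\tilde x_{k+1}=\tilde x_k+\Delta\tilde x_k,\qquad \|\Delta\tilde x_k-u_k\|\le\sigma_k\|u_k\|,\qquad u_k:=u(\tilde x_k). \tag{2.2}$$
We write $e_k:=\|\tilde x_k-x^*\|$. For $0<\eta<1$ we write $\chi:=\sqrt{1-\eta^2}$.

### 2.2. Known estimates.

In this notation, [14, Theorem 4.4] states that if $\|\Delta\tilde x_{k+1}\|\le\tilde\nu\|\Delta\tilde x_k\|$ for all $k$, with $\tilde\nu<1$, then
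$$\|\tilde x_k-x_k\|\le\sum_{j=0}^{k-1}\frac{\sigma_j}{1-\sigma_j}\,\tilde\nu^{\,j}\nu^{k-1-j}\,\|\Delta\tilde x_0\|. \tag{2.3}$$
Without the hypothesis on the increments, (2.1) and (2.2) give $\|\tilde x_{k+1}-\Phi(\tilde x_k)\|\le(1+\nu)\sigma_ke_k$. As long as the iterates stay in $\mathcal B$, induction yields
$$e_k\le\Lambda_ke_0,\qquad \|\tilde x_k-x_k\|\le(\Lambda_k-\nu^k)e_0,\qquad \Lambda_k:=\prod_{j<k}\bigl(\nu+(1+\nu)\sigma_j\bigr). \tag{2.4}$$
Perturbation estimates of this kind are standard; see [4, 16]. For $\sigma_k=\eta$ they give the factor $\nu+\eta+\nu\eta$.

If $-u$ is the gradient of a function, an exact line search gives the tight factor $(\nu+\eta)/(1+\nu\eta)$ [7]. In that setting the error feedback methods analyzed in [2], one of which amounts to starting the inner solver from the previous increment, do not improve on the optimally damped plain iteration. For $\nu,\eta>0$, both factors above exceed $\max(\nu,\eta)$.

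A constant forcing term can cause divergence, even with a minimal residual solver. Identify $\mathbf R^2$ with $\mathbf C$, let $\Phi(x)=-i\nu x$, and let $P^{-1}K$ be multiplication by $\chi+i\eta$. One GMRES step from zero gives $\Delta\tilde x_k=\chi(\chi+i\eta)u_k$, which satisfies (2.2) with $\sigma_k=\eta$. We find $\|u_{k+1}\|=(\eta+\nu\chi)\|u_k\|$, and this factor equals $1.08$ for $\nu=\eta=0.6$.

## 3. Nested subspaces.

For a finite-dimensional subspace $V$, let $\Pi$ be the orthogonal projector onto $V$ and let $Q:=I-\Pi$. Indices and primes carry over from $V$ to $\Pi$ and $Q$.

The element of $V$ with the smallest preconditioned residual is $\Pi u_k$, and it can be computed without knowing $u_k$. Indeed, suppose that $V$ has a basis $v_j$ whose images $w_j=P^{-1}Kv_j$ are orthonormal in $\mathcal H$. Then
$$\Pi u_k=-\sum_j\langle P^{-1}G(\tilde x_k),w_j\rangle_{\mathcal H}\,v_j.$$
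The pairs $(v_j,w_j)$ remain valid in later iterations because $K$ and $P$ do not change.

An *inner solve with factor* $\eta$ starts from $\Pi u_k$, reduces the preconditioned residual by the factor $\eta$ with any method, and adds the result to $V$. Further vectors, such as a Krylov basis, may also be added. The new space $V'$ satisfies
$$\|Q'u_k\|\le\eta\|Qu_k\|. \tag{3.1}$$

ALGORITHM 3.1. *Simplified Newton method on nested subspaces.*

0. Set $\tilde x_0:=x_0$ and $V:=V_0$, for example $V_0=\{0\}$.
1. For $k=0,1,2,\ldots$:
   - evaluate $G(\tilde x_k)$;
   - enlarge $V$ by one inner solve with factor $\eta$;
   - set $V_{k+1}:=V$ and $\tilde x_{k+1}:=\tilde x_k+\Pi_{k+1}u_k$.

The algorithm does not use the value of $\nu$. Beyond the work of the inner solver, each new direction costs one product with $P^{-1}K$, one orthogonalization, and the storage of two vectors.

Projection onto earlier solutions is a known device [9]; see also [17] for Krylov subspace recycling and [10] for subspace acceleration of inexact Newton methods. Our contribution is the convergence analysis.

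We call a sequence *nested* if $\Delta\tilde x_k=\Pi_{k+1}u_k$ for finite-dimensional spaces $V_0\subset V_1\subset\cdots$. After a translation we assume in sections 3–5 that $x_0=0$. Then $\tilde x_k\in V_k$, and with $y_k:=\Phi(\tilde x_k)$ we have
$$\tilde x_{k+1}=\Pi_{k+1}y_k,\qquad Qu_k=Qy_k\quad\text{whenever } V\supset V_k. \tag{3.2}$$

LEMMA 3.2. *For every $V$, the map $\Pi\Phi$ sends $\mathcal B$ into itself. A nested sequence stays in $\mathcal B$ and satisfies*
$$e_{k+1}\le\sqrt2\,e_k,\qquad e_j\le\Gamma e_i\quad\text{for } j\ge i. \tag{3.3}$$

*Proof.* For $z\in\mathcal B$, orthogonality gives
$$\|\Pi\Phi(z)-x^*\|^2=\|Qx^*\|^2+\|\Pi(\Phi(z)-x^*)\|^2\le\|Qx^*\|^2+\nu^2\|z-x^*\|^2.$$
The invariance of $\mathcal B$ follows from $\|Qx^*\|\le e_0$ and $1+\nu^2\Gamma^2=\Gamma^2$. For $k\ge i$ we have $\tilde x_i\in V_{k+1}$, so $\|Q_{k+1}x^*\|\le e_i$ and $e_{k+1}^2\le e_i^2+\nu^2e_k^2$. The choice $i=k$ gives the first inequality in (3.3). Induction on $k$ gives the second. □

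## 4. Convergence for constant forcing terms.

### 4.1. Arbitrary contractions.

By (3.2), a nested sequence is a projection-iteration sequence. Such sequences are known to converge for prescribed spaces with dense union [11]. Here the spaces are produced by the inner solver, and we want a rate. A related question arises for adaptive finite elements, where linear convergence is derived from quasi-orthogonality [5, 8]. We use a repeated pigeonhole argument, which needs neither linearity nor an energy functional.

THEOREM 4.1. *Assume* A1 *and* A2, *and let a nested sequence satisfy* (2.2) *with $\sigma_k\le\eta<1$. Put $m:=\lceil36/(1-\nu)^2\rceil$. Let $l$ be the least integer with*
$$\Bigl(\frac{1+\nu}2\Bigr)^l\le\frac{\chi(1-\nu)}{4\Gamma^2},$$
*and let $N:=2(m+1)^l$. Then*
$$e_k\le\Gamma\,2^{-\lfloor k/N\rfloor}e_0,\qquad k=0,1,2,\ldots.$$

*Proof.* We first prove the following claim. If $(m+1)p$ consecutive iterates lie within distance $\varrho$ of a point $z\in\mathcal B$, then $p$ consecutive ones among them lie within distance $(1+\nu)\varrho/2$ of a point $z'\in\mathcal B$.

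Let $a$ be the first index, $b:=a+mp$, and $w:=\Phi(z)$. By (3.2),
$$\|\tilde x_j-\Pi_jw\|\le\nu\varrho\qquad\text{for } a<j\le b.$$
Since $Q_a\tilde x_a=0$, we get
$$\|(\Pi_b-\Pi_a)w\|=\|Q_a(\Pi_bw-\tilde x_a)\|\le\|\Pi_bw-\tilde x_b\|+\|\tilde x_b-\tilde x_a\|\le3\varrho.$$
The vector $(\Pi_b-\Pi_a)w$ is the sum of the $m$ mutually orthogonal vectors $(\Pi_{a'+p}-\Pi_{a'})w$ with $a'=a,a+p,\ldots,b-p$. One of them has norm at most $3\varrho/\sqrt m\le(1-\nu)\varrho/2$. For this $a'$ set $z':=\Pi_{a'}w$, which lies in $\mathcal B$ by Lemma 3.2. For $a'<j\le a'+p$ we obtain
$$\|\tilde x_j-z'\|\le\nu\varrho+\|(\Pi_j-\Pi_{a'})w\|\le\frac{1+\nu}2\,\varrho.$$
This proves the claim.

Now fix $i$. The $N$ iterates starting with $\tilde x_i$ lie within distance $\Gamma e_i$ of $x^*$. Applying the claim $l$ times, we find $j$ with $i\le j<i+N$ and
$$\|\Delta\tilde x_j\|\le2\Bigl(\frac{1+\nu}2\Bigr)^l\Gamma e_i\le\frac{\chi(1-\nu)}{2\Gamma}\,e_i.$$
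The increment is an orthogonal projection of $u_j$, so (2.2) and (2.1) give
$$\|\Delta\tilde x_j\|\ge\chi\|u_j\|\ge\chi(1-\nu)e_j.$$
Hence $e_{i+N}\le\Gamma e_j\le e_i/2$. The result follows by iterating this inequality and using (3.3). □

The number $N$ is very large, especially for $\nu$ near one. The point of the theorem is that $N$ depends on nothing but $\nu$ and $\eta$. We now turn to the convergence factor.

### 4.2. Widths and a determinant inequality.

We measure the nonlinearity by the Kolmogorov widths
$$d_r:=\inf_{\dim R\le r}\ \sup_{x\in\mathcal B,\ x\ne x^*}\frac{\operatorname{dist}(\Phi(x)-x^*,R)}{\|x-x^*\|}, \tag{4.1}$$
where $R$ runs over linear subspaces. We have $\nu\ge d_0\ge d_1\ge\cdots$. For an affine map $\Phi$ on $\mathbf R^n$ these are the singular values of $\Phi'$. The space $R$ appears only in the proofs and is not known to the algorithm.

That compact perturbations have little effect on the asymptotic speed of an iteration is familiar from Krylov methods [19] and from Broyden's method [12]. Secant updates can even do better than the factor $\nu$, but they modify the matrix, and the theory in [12] needs a Lipschitz derivative. We keep the matrix, allow an arbitrary inner solver, and need no derivative for the main result.

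Our tool is a determinant used as a potential. Arguments of this kind occur in the analysis of quasi-Newton methods [6], of greedy reduced bases [3], and of online regression [1].

Let $F$ and $F'$ be quadratic forms on a finite-dimensional space, with $F$ positive definite and $0\le F'\le F$. The eigenvalues of $F'$ relative to $F$ lie in $[0,1]$, so their product is at most the smallest of them. Therefore
$$\frac{\det F'}{\det F}\le\frac{F'(v)}{F(v)}\qquad\text{for every } v\ne0. \tag{4.2}$$

Fix a subspace $R$ of dimension at most $r$ and a number $\varepsilon>0$. For each $V$ we define a quadratic form on $R$ and a seminorm on $\mathcal H$ by
$$F_V(w):=\|Qw\|^2+\varepsilon^2\|w\|^2,\qquad |y|_V^2:=\min_{w\in R}\bigl(\|Q(y-w)\|^2+\varepsilon^2\|w\|^2\bigr).$$
Neither increases when $V$ is enlarged, and $|y|_V\le\|Qy\|$. For $V\subset V'$ we define $\delta(V,V')\ge0$ by
$$\delta(V,V')^2:=\log\frac{\det F_V}{\det F_{V'}}.$$
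The eigenvalues of $F_V$ lie in $[\varepsilon^2,1+\varepsilon^2]$. Hence every increasing sequence of spaces satisfies
$$\sum_k\delta(V_k,V_{k+1})^2\le r\log(1+\varepsilon^{-2}). \tag{4.3}$$

LEMMA 4.2. *Let $V\subset V'$ and $\delta:=\delta(V,V')$. If $\|Q'y\|\le\eta\|Qy\|$, then*
$$|y|_{V'}\le\eta\exp(\delta^2/2)\,|y|_V, \tag{4.4a}$$
$$(\chi-\delta)\|Qy\|\le|y|_V. \tag{4.4b}$$

*Proof.* If $Qy=0$, all terms vanish. Otherwise the form
$$S_V(a,w):=\|Q(ay-w)\|^2+\varepsilon^2\|w\|^2$$
is positive definite on $\mathbf R\times R$. The Schur complement formula gives $\det S_V=|y|_V^2\det F_V$, and the same holds for $V'$. We have $S_{V'}\le S_V$ and $S_{V'}(1,0)\le\eta^2S_V(1,0)$. By (4.2), $\det S_{V'}\le\eta^2\det S_V$, which is (4.4a).

Let $w$ attain the minimum in the definition of $|y|_V$. The normal equations give $\|Qy\|^2=|y|_V^2+F_V(w)$. By (4.2) we have $F_{V'}(w)\ge\exp(-\delta^2)F_V(w)$, and so
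$$\|(Q-Q')w\|^2=F_V(w)-F_{V'}(w)\le\delta^2F_V(w)\le\delta^2\|Qy\|^2.$$
Also $\|(Q-Q')y\|^2=\|Qy\|^2-\|Q'y\|^2\ge\chi^2\|Qy\|^2$. Consequently
$$\chi\|Qy\|\le\|Q(y-w)\|+\|(Q-Q')w\|\le|y|_V+\delta\|Qy\|,$$
which is (4.4b). □

### 4.3. The convergence factor.

The next theorem is the main result of this article.

THEOREM 4.3. *Assume* A1 *and* A2, *and let $\tilde x_k$ be generated by Algorithm* 3.1 *with $0<\eta<1$. Let $\max(\nu,\eta)<\lambda<1$, and set*
$$\theta:=\frac{\lambda-\max(\nu,\eta)}3,\qquad \varepsilon:=\chi\theta^2.$$
*If $d_r<\varepsilon$, then for all $k\ge0$*
$$\|\tilde x_k-x^*\|\le C\lambda^ke_0,\qquad \|\tilde x_k-x_k\|\le(C+1)\lambda^ke_0,$$
*where*
$$C:=\frac1{\chi\theta}\Bigl(\frac{\sqrt2}{\lambda}\Bigr)^{k_0},\qquad k_0:=\frac{4r\log(1+\varepsilon^{-2})}{1-\eta^2}.$$
*In particular, if $d_r\to0$ as $r\to\infty$, then $\limsup_{k\to\infty}e_k^{1/k}\le\max(\nu,\eta)$.*

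*Proof.* Choose $R$ of dimension at most $r$ for which the supremum in (4.1) is at most $\varepsilon$. Taking for $w$ the orthogonal projection of $y_k-x^*$ onto $R$, we see that
$$|y_k-x^*|_V\le\sqrt2\,\varepsilon e_k\qquad\text{for every } V. \tag{4.5}$$
We define
$$\tau_k:=|x^*|_{V_k},\qquad \delta_k:=\delta(V_k,V_{k+1}),\qquad \psi_k:=\max\Bigl(e_k,\frac{\tau_k}{\chi\theta}\Bigr).$$
By (3.1) and (3.2), Lemma 4.2 applies to $y_k$, $V_k$, and $V_{k+1}$. We use (4.5) to pass from $x^*$ to $y_k$, apply (4.4a), and use (4.5) again to pass back. This gives
$$\tau_{k+1}\le\exp(\delta_k^2/2)\bigl(\eta\tau_k+2\sqrt2\,\varepsilon e_k\bigr). \tag{4.6}$$

Suppose first that $\delta_k\le\chi/2$. Then (4.4b) and (4.5) give
$$\|\tilde x_{k+1}-y_k\|\le\|Q_ky_k\|\le\frac2\chi\bigl(\tau_k+\sqrt2\,\varepsilon e_k\bigr). \tag{4.7}$$
Since $\|y_k-x^*\|\le\nu e_k$ and $\theta<1/3$, it follows that
$$e_{k+1}\le\bigl(\nu+2\theta+2\sqrt2\,\theta^2\bigr)\psi_k\le\lambda\psi_k.$$
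From (4.6) we get
$$\frac{\tau_{k+1}}{\chi\theta}\le\exp(\delta_k^2/2)\bigl(\eta+2\sqrt2\,\theta\bigr)\psi_k.$$
Hence $\psi_{k+1}\le\lambda\exp(\delta_k^2/2)\psi_k$ in this case.

Suppose next that $\delta_k>\chi/2$. From $\tau_{k+1}\le\tau_k$ and (3.3) we get $\psi_{k+1}\le\sqrt2\,\psi_k$.

In both cases
$$\psi_{k+1}\le\lambda\Bigl(\frac{\sqrt2}\lambda\Bigr)^{4\delta_k^2/\chi^2}\psi_k.$$
In the first case this holds because $(\sqrt2/\lambda)^{4/\chi^2}\ge4>\exp(1/2)$. In the second it holds because the exponent exceeds one.

We multiply these inequalities and use (4.3) together with $\psi_0\le e_0/(\chi\theta)$. The result is $e_k\le C\lambda^ke_0$. The bound for $\|\tilde x_k-x_k\|$ follows from $\|x_k-x^*\|\le\nu^ke_0$. If $d_r\to0$, a suitable $r$ exists for every $\lambda$. □

For differentiable problems it is enough to assume compactness at the solution, and $\nu$ can be replaced by a spectral radius.

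COROLLARY 4.4. *Assume* A1 *and* A2. *Suppose that $\Phi$ is Fréchet differentiable at $x^*$ and that $T:=I-K^{-1}G'(x^*)$ is compact, with spectral radius $\rho(T)$. Then Algorithm* 3.1 *with $0<\eta<1$ satisfies*
$$\limsup_{k\to\infty}e_k^{1/k}\le\max(\rho(T),\eta).$$

*Proof.* Let $\rho(T)<\rho_1<\rho_2$ and define $\|v\|':=\sup_{j\ge0}\rho_1^{-j}\|T^jv\|$. Then $\|v\|\le\|v\|'\le C'\|v\|$ for some $C'$, and $\|Tv\|'\le\rho_1\|v\|'$. Put $e_k':=\|\tilde x_k-x^*\|'$.

Given $\varepsilon>0$, choose a finite-dimensional $R$ with $\operatorname{dist}(Tv,R)\le\varepsilon\|v\|/2$ for all $v$. By Theorem 4.1 we have $\tilde x_k\to x^*$, and by (4.3) we have $\delta_k\to0$. Therefore (4.5)–(4.7) and $\|y_k-x^*\|'\le\rho_2e_k'$ hold for all large $k$. For such $k$ we obtain, componentwise,
$$\begin{pmatrix}\tau_{k+1}\\ e'_{k+1}\end{pmatrix}\le\exp(\delta_k^2/2)\begin{pmatrix}\eta&2\sqrt2\,\varepsilon\\ 2C'/\chi&\rho_2+2\sqrt2\,C'\varepsilon/\chi\end{pmatrix}\begin{pmatrix}\tau_k\\ e'_k\end{pmatrix}.$$
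The product of the scalar factors is bounded by (4.3). Hence $\limsup e_k^{1/k}$ is at most the spectral radius of this matrix. We let $\varepsilon\to0$ and then $\rho_2\to\rho(T)$. □

REMARK 4.5. *In $\mathbf R^n$ the subspaces can grow at most $n$ times, so purely asymptotic statements say little. There the content of Theorem* 4.3 *is that $C$ depends on $r$ and not on $n$. Section* 6 *gives a family of problems for which $r$ stays bounded as $n\to\infty$.*

### 4.4. Sharpness.

The factor $\nu$ is attained by $\Phi(x)=x^*+\nu(x-x^*)$ on $\mathbf R$. Here $d_1=0$ and $e_k=\nu^ke_0$.

For the remaining assertions take $\mathcal H=\ell^2$ and $K=P=I$, and let $S$ be the right shift. Let $\rho\in(\nu,1)$ solve
$$\frac{\rho-\nu}{\sqrt{1-\rho^2}}=\frac\eta\chi. \tag{4.8}$$
Set $x^*:=(1,\rho,\rho^2,\ldots)$ and $\Phi(x):=x^*+\nu S(x-x^*)$. Let $V_k$ be spanned by the first $k$ coordinate vectors. By induction $\tilde x_k=\Pi_kx^*$, so $e_k=\rho^ke_0$. After $k$ zeros, the entries of $Q_ku_k$ are
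$$\rho^k\bigl(1,\ \rho-\nu,\ (\rho-\nu)\rho,\ (\rho-\nu)\rho^2,\ldots\bigr).$$
By (4.8), $\|Q_{k+1}u_k\|=\eta\|Q_ku_k\|$. This is therefore a run of Algorithm 3.1 in which the inner solver returns $\Pi_{k+1}u_k$.

For $\nu=0$ the equation is linear, $d_0=0$, and $\rho=\eta$. Thus the factor $\eta$ is attained as well. For $\nu>0$ all widths equal $\nu$, and (4.8) gives $\rho>\max(\nu,\eta)$. Thus the hypothesis on the widths in Theorem 4.3 cannot be dropped.

## 5. The total inner work.

Small forcing terms are needed if the computed iterates are to follow the exact ones closely from the first step on. We therefore consider a second version of Algorithm 3.1. Given forcing terms $0<\sigma_k<1$, we replace the single inner solve by the loop
$$\text{while } \|Qu_k\|>\sigma_k\|u_k\|,\quad\text{enlarge } V \text{ by an inner solve with factor }\eta. \tag{5.1}$$
The loop terminates by (3.1), and it may be empty. The sequence is nested and satisfies (2.2). It stays in $\mathcal B$ by Lemma 3.2, so (2.4) holds for all $k$.

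THEOREM 5.1. *Assume* A1 *and* A2, *and use the loop* (5.1). *Let $0<\eta<\bar\eta<1$, $0<\sigma<1$, and $0<TOL\le1$. Suppose that*
$$d_r<\varepsilon:=\tfrac14\,\sigma(1-\nu)(\bar\eta-\eta).$$
*Let $M$ be the total number of inner solves in the iterations for which $\sigma_k\ge\sigma$ and $e_k\ge TOL\cdot e_0$. Then*
$$M\le\frac{\log(1/TOL)+\frac12(r+1)\log(1+\varepsilon^{-2})}{\log(1/\bar\eta)}.$$

*Proof.* We scale the norm so that $e_0=\|x^*\|=1$. Choose $R$ for which the supremum in (4.1) is at most $\varepsilon$. Since the bound increases with $r$, we may assume $\dim R=r$. On $\mathbf R\times R$ consider the form
$$U_V(a,w):=\|Q(ax^*+w)\|^2+\varepsilon^2\bigl(TOL^2a^2+\|w\|^2\bigr).$$
It does not increase when $V$ is enlarged. In an orthonormal basis, its second term and Hadamard's inequality give
$$TOL^2\,\varepsilon^{2r+2}\le\det U_V\le(1+\varepsilon^2)^{r+1}. \tag{5.2}$$

Consider one of the $M$ solves, leading from $V$ to $V'$ in iteration $k$. Put $\zeta:=(\bar\eta-\eta)/4$. By (5.1), (3.2), and (2.1) we have $\|Qy_k\|>\sigma(1-\nu)e_k$, that is,
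$$\varepsilon e_k<\zeta\|Qy_k\|.$$
Let $w$ be the orthogonal projection of $y_k-x^*$ onto $R$. Then $\|y_k-x^*-w\|\le\varepsilon e_k$, and both $\|w\|$ and $TOL$ are at most $e_k$. Hence
$$U_V(1,w)^{1/2}\ge(1-\zeta)\|Qy_k\|,$$
$$U_{V'}(1,w)^{1/2}\le\eta\|Qy_k\|+(1+\sqrt2)\,\varepsilon e_k\le(\eta+3\zeta)\|Qy_k\|.$$
We have $\eta+3\zeta=\bar\eta-\zeta\le\bar\eta(1-\zeta)$. Therefore (4.2) gives $\det U_{V'}\le\bar\eta^2\det U_V$.

The other solves do not increase the determinant. By (5.2), $M$ is finite and
$$\bar\eta^{2M}\ge TOL^2(1+\varepsilon^{-2})^{-(r+1)}.$$
Taking logarithms completes the proof. □

REMARK 5.2. *Let $\sigma_k=\sigma$ be constant and let $d_r\to0$. Since $\bar\eta$ can be taken arbitrarily close to $\eta$,*
$$M\le(1+o(1))\frac{\log(1/TOL)}{\log(1/\eta)}\qquad\text{as } TOL\to0.$$
*The example of subsection* 4.4 *with $\nu=0$ shows that a single linear system can require this many solves. If each linear system is instead solved from zero, the available bound is the number of outer iterations multiplied by $\lceil\log(1/\sigma)/\log(1/\eta)\rceil$.*

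## 6. Application to IRK methods.

We consider the $n$-dimensional system
$$y'=Jy+g(t,y), \tag{6.1}$$
where $-J$ is symmetric with eigenvalues $0\le\kappa_1\le\cdots\le\kappa_n$, and $g$ has the global Lipschitz constant $L$ with respect to $y$ in the Euclidean norm $\|\cdot\|_2$. We apply a Gauss, Radau IA, or Radau IIA method with $s\ge2$ stages and stepsize $h>0$.

Let $A$ be the coefficient matrix and let $B$ be the diagonal matrix of the weights, which are positive. The W-transformation [13, section IV.5], [14, section 3] provides a matrix $W$ with $W^TBW=I$ such that $X:=W^TBAW$ is tridiagonal, with
$$X_{11}=\tfrac12,\qquad X_{i+1,i}=-X_{i,i+1}=\zeta_i:=\frac1{2\sqrt{4i^2-1}}.$$
The other diagonal entries vanish, except that $X_{ss}=1/(4s-2)$ for the Radau methods. Thus $X+X^T$ is positive semidefinite. Summing the squares of the entries gives
$$\|X\|_2^2\le\frac12-\frac1{4(2s-1)}+X_{ss}^2\le\frac12.$$

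Write the vector of stages as $(W\otimes I)x$. The stage equations become
$$G(x):=Kx-b-h(X\otimes I)\hat g(x)=0,\qquad K:=I+X\otimes Z,\qquad Z:=-hJ.$$
Here $b$ is constant, and $\hat g(x)$ is $W^TB\otimes I$ applied to the stage values of $g$. Since $B^{1/2}W$ is orthogonal, $\hat g$ has Lipschitz constant $L$. We take $\mathcal H=\mathbf R^{sn}$ with the Euclidean norm.

Let $K_-$ and $K_+$ be the strictly lower and upper block parts of $K$. The preconditioner of [14, 15] is
$$P=(\widetilde H+K_-)\widetilde H^{-1}(\widetilde H+K_+),\qquad \widetilde H:=\operatorname{diag}(I+\gamma_iZ),$$
where $\gamma_1=1/2$ and $\gamma_i=X_{ii}+\zeta_{i-1}^2/\gamma_{i-1}$. By [14, Lemma 6.1], $\gamma_i=1/(4i-2)$ for $i<s$.

For self-adjoint problems, bounds independent of the order are known for other preconditioners [18]. We need one for $P$.

LEMMA 6.1. *For all $s\ge2$ and $h>0$ we have $\|P^{-1}\|_2\le1$ and $\|I-P^{-1}K\|_2\le1/2$.*

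*Proof.* Multiplying out shows that $E:=P-K$ is block diagonal. Its first block is zero, and for $i\ge2$
$$E_i=(\gamma_i-X_{ii})Z-\zeta_{i-1}^2Z^2(I+\gamma_{i-1}Z)^{-1}=\frac{\zeta_{i-1}^2}{\gamma_{i-1}}\,Z(I+\gamma_{i-1}Z)^{-1}.$$
Since $\zeta_{i-1}^2/\gamma_{i-1}^2=(2i-3)/(2i-1)$, the matrix $E$ is symmetric with $0\le E\le I$. The symmetric part of $K$ is $I+\frac12(X+X^T)\otimes Z\ge I$. Hence $v^TPv\ge\|v\|_2^2+v^TEv$ for all $v$, which gives the first bound.

For $v=(I-P^{-1}K)x=P^{-1}Ex$ we obtain
$$\|v\|_2^2+v^TEv\le v^TEx\le v^TEv+\tfrac14x^TEx.$$
Therefore $\|v\|_2\le\|x\|_2/2$. □

THEOREM 6.2. *Consider* (6.1) *under the assumptions above, and let $\sqrt2\,hL\le\nu<1$. Suppose that $\kappa_{p+1}\ge ap^\alpha$ for $1\le p<n$, with $a,\alpha>0$. Apply Algorithm* 3.1 *with one preconditioned Richardson step as the inner solve. Then for every $\lambda$ with $\max(\nu,1/2)<\lambda<1$ and every starting value,*
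$$\|\tilde x_k-x^*\|_2\le C\lambda^k\|x_0-x^*\|_2,\qquad k=0,1,2,\ldots.$$
*The constant $C$ depends only on $\nu$, $\lambda$, $L$, $a$, and $\alpha$.*

*Proof.* A Richardson step multiplies the preconditioned residual by $I-P^{-1}K$. By Lemma 6.1 it is an inner solve with $\eta=1/2$. The same lemma gives
$$\tfrac12\|v\|_2\le\|v\|\le\tfrac32\|v\|_2.$$

For two points $x,\bar x$ put $\phi:=\hat g(x)-\hat g(\bar x)$, so that $\|\phi\|_2\le2L\|x-\bar x\|$. We have $\Phi(x)-\Phi(\bar x)=hK^{-1}(X\otimes I)\phi$, and therefore
$$\|\Phi(x)-\Phi(\bar x)\|=h\|P^{-1}(X\otimes I)\phi\|_2\le\sqrt2\,hL\,\|x-\bar x\|.$$
Thus A1 and A2 hold for every $x_0$.

It remains to bound the widths. Let $m,p\ge1$. Let $Y\subset\mathbf R^n$ be spanned by orthonormal eigenvectors for the $\min(p,n)$ smallest eigenvalues of $-J$. Let $I_m$ be the projector of $\mathbf R^s$ onto the first $\min(m,s)$ coordinates. The space
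$$R:=K^{-1}(I_m\mathbf R^s\otimes Y)$$
has dimension at most $mp$.

Take $\bar x=x^*$ and split $\phi=\phi'+\phi''$ with $\phi'\in\mathbf R^s\otimes Y$ and $\phi''\in\mathbf R^s\otimes Y^\perp$. The vector $hK^{-1}(I_mX\otimes I)\phi'$ lies in $R$. By Lemma 6.1,
$$\operatorname{dist}(\Phi(x)-x^*,R)\le h\|(I-I_m)X\|_2\|\phi'\|_2+\tfrac32h\|K^{-1}(X\otimes I)\phi''\|_2.$$

The first term vanishes for $m\ge s$. For $m<s$ we have $\|(I-I_m)X\|_2\le2\zeta_m+X_{ss}\le1/m$.

The second term vanishes for $p\ge n$. For $z>0$, the semidefiniteness of $X+X^T$ gives $\|zXv\|_2\le\|(I+zX)v\|_2$, hence $\|(I+zX)^{-1}X\|_2\le1/z$. We apply this with $z=h\kappa_j$ for each $j>p$.

Altogether,
$$d_{mp}\le\frac{2hL}m+\frac{3L}{ap^\alpha}\le\frac{\sqrt2}m+\frac{3L}{ap^\alpha}.$$
The integer $r$ in Theorem 4.3 can therefore be chosen in terms of $\nu$, $\lambda$, $L$, $a$, and $\alpha$ alone. That theorem and the equivalence of the two norms give the result. □

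The eigenvalue condition is the usual growth, with $\alpha=2/d$, for a discretized diffusion operator on a bounded domain in $\mathbf R^d$. For comparison, with $\sigma_k=1/2$ the estimate (2.4) proves convergence only for $\nu<1/3$.

## 7. Conclusion.

When residuals are minimized over nested subspaces in an inner product norm in which the exact iteration contracts, the inexact simplified Newton method converges for every constant forcing term below one. For compact nonlinearities and inner solves with factor $\eta$, its convergence factor is at most $\max(\nu,\eta)$. A fixed small forcing term then costs asymptotically no more inner work than one linear solve in the worst case.

Unlike (2.3), these results do not cover general norms, and the storage grows with the number of inner solves. Our constants are not optimized, and we report no numerical experiments. We do not know how much of Theorem 4.3 remains true when the dimension of the subspaces is kept bounded.

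## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, in Advances in Neural Information Processing Systems 24, 2011.

[2] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, *Tight analyses of first-order methods with error feedback*, arXiv:2506.05271, 2025.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., 43 (2011), pp. 1457–1472.

[4] P. Birken, *Termination criteria for inexact fixed-point schemes*, Numer. Linear Algebra Appl., 22 (2015), pp. 702–716.

[5] P. Bringmann, M. Feischl, A. Miraçi, D. Praetorius, and J. Streitberger, *On full linear convergence and optimal complexity of adaptive FEM with inexact solver*, Comput. Math. Appl., 180 (2025), pp. 102–129.

[6] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

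[7] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017), pp. 1185–1199.

[8] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., 91 (2022), pp. 2059–2094.

[9] P. F. Fischer, *Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.

[10] D. R. Fokkema, G. L. G. Sleijpen, and H. A. van der Vorst, *Accelerated inexact Newton schemes for large systems of nonlinear equations*, SIAM J. Sci. Comput., 19 (1998), pp. 657–674.

[11] H. Gajewski, K. Gröger, and K. Zacharias, *Nichtlineare Operatorgleichungen und Operatordifferentialgleichungen*, Akademie-Verlag, Berlin, 1974.

[12] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

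[13] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations* II. *Stiff and Differential-Algebraic Problems*, 2nd ed., Springer-Verlag, Berlin, 1996.

[14] L. O. Jay, *Inexact simplified Newton iterations for implicit Runge-Kutta methods*, SIAM J. Numer. Anal., 38 (2000), pp. 1369–1388.

[15] L. O. Jay and T. Braconnier, *A parallelizable preconditioner for the iterative solution of implicit Runge–Kutta-type methods*, J. Comput. Appl. Math., 111 (1999), pp. 63–76.

[16] B. Morini, *Convergence behaviour of inexact Newton methods*, Math. Comp., 68 (1999), pp. 1605–1613.

[17] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

[18] I. Smears, *Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method*, IMA J. Numer. Anal., 37 (2017), pp. 1961–1985.

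[19] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.
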